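# Instance-Optimal Evaluation with Interruptible Runs: Cost-Aware Multi-Objective Bandits under Arbitrary Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of evaluating a large language model (LLM) configuration is random, unknown, and correlated with its scores. It can also be cut short by a generation limit. Existing theory of cost-aware identification lets every run finish and charges at least its mean cost. We determine the budget needed when runs can be interrupted.

For every joint law of a run's length and its $D$ rewards, we give an explicit quantity $W(\epsilon)$ that characterizes the cost of estimating the mean reward vector to accuracy $\epsilon$. One algorithm, which knows nothing about the law, attains $W(\epsilon)$ up to a constant factor and an arbitrarily small relative slack in accuracy. No correct strategy does better on any law, even if it is designed for that law and can resume paused runs. The slack is necessary. No moment or independence assumption is made.

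For fixed-budget Pareto set identification, the result replaces the mean cost $\mathbb E\tau$ by at most $(\mathbb E\sqrt\tau)^2$, which can be smaller by any factor. We give a necessary and sufficient condition on the overhead of adapting to an unknown complexity. We also determine the exact asymptotic cost of fixed-confidence identification on every instance with positive gaps.

## 1 Introduction

Choosing among LLM configurations requires running them on validation questions, and each run is paid for by the token. Its length is unknown when it starts. A configuration may answer most questions briefly and reason at great length on a few, and the long answers may differ in quality from the short ones. Letting them all finish is expensive, while cutting them all off biases the evaluation.

Cost-aware bandits offer a theory for such problems. Xue et al. (2026) formulate configuration evaluation as a multi-objective bandit with costs, and prove an exponential error bound for fixed-budget Pareto set identification. Li and Cheung (2024, 2026) treat a single objective with random costs.

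These results leave three questions open.

**(a)** The identification theorem of Xue et al. requires known deterministic costs, and that of Li and Cheung requires bounded costs. What happens for an arbitrary unknown cost law?

**(b)** Both treat a run as indivisible. An evaluator can, however, choose a different generation limit for each run while still targeting the performance of the uninterrupted configuration. How much can this save?

**(c)** The best limits depend on the unknown relation between length and reward. Can they be learned at no more than the cost of using them?

We answer all three. Our contributions are as follows.

- We characterize the cost of evaluating a configuration, law by law (Theorems 1 and 2). Our algorithm CapEval attains this cost with no logarithmic loss in the accuracy or in the range of run lengths. This is the main result.

- We obtain a fixed-budget Pareto identification algorithm for arbitrary random costs (Theorem 3). Its error exponent is $1/H$ up to a nearly logarithmic factor, where $H=O(\sum_i(\mathbb E\sqrt{\tau_i})^2/\gamma_i^2)$ and the $\gamma_i$ are the classification gaps. The complexity $H$ is finite even when every moment of the cost is infinite. A summability condition describes exactly which overheads are attainable (Theorem 4).

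- We find the optimal leading constant of fixed-confidence Pareto identification with interruptible runs, for any number of objectives (Theorem 5).

## 2 Related Work

**Cost-Aware Identification.** Pareto set identification was studied by Auer et al. (2016), under a fixed budget by Kone et al. (2024), and asymptotically by Crepon et al. (2024). Kanarios et al. (2024), Li and Cheung (2024, 2026), and Xue et al. (2026) introduce costs. Their complexities charge at least the mean cost per pull.

Our elimination rule follows Auer et al., and our conversion to a fixed budget follows Balagopalan et al. (2026). Theorem 4 uses the lower-bound method of Carpentier and Locatelli (2016) and Degenne (2023). Theorem 5 follows the approach of Chernoff (1959) and Garivier and Kaufmann (2016).

**Optimal Monte Carlo Estimation.** Dagum et al. (2000) give a mean estimator that is optimal on every distribution when samples have unit cost. We borrow their use of a pilot sample. Our final estimator is a multilevel estimator (Giles, 2008). Square-root allocation rules for known variances and costs appear there and in Rhee and Glynn (2015), and a related rule appears in data procurement (Abernethy et al., 2015). Imputing censored outcomes by conditional means is classical (Robins and Rotnitzky, 1992). What is new here is a lower bound for every law and every adaptive strategy, together with a matching algorithm for an unknown law.

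**Interrupting Runs.** Luby et al. (1993) show that obtaining one completed run under an unknown runtime law costs a logarithmic overhead. We adapt their argument in Theorem 2(b). Weisz et al. (2019) estimate a runtime quantile before racing configurations. Graham et al. (2023) treat rewards that are known functions of runtime, and bound the number of runs and the cap separately. Cayci et al. (2019) use interruption to maximize reward per unit cost. Jiang et al. (2026) model the lengths and correctness of LLM responses as censored data. To our knowledge, the total cost of estimation has not been characterized on every instance in any of these settings.

## 3 Preliminaries

Configuration $i\in[K]$ is an unknown law $\nu_i$ of a pair
$$(\tau,\boldsymbol r)\in\{1,2,\dots\}\times[0,1]^D,$$
consisting of the length and the reward vector of a run. Runs are independent, and the target is $\boldsymbol\mu_i=\mathbb E\boldsymbol r$. Each token costs one unit. After token $t$ of a run, the learner is told whether $\tau=t$, and if so it sees $\boldsymbol r$. Nothing else is revealed.

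A general strategy may interleave, pause, resume and abandon runs. A *capped* strategy fixes a limit $t$ before each run, pays $\tau\wedge t$, and never returns to that run. All our algorithms are capped. All our lower bounds hold for general randomized strategies. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

### 3.1 Configuration Evaluation

Fix one law $\nu$, and define
$$S(t)=\Pr(\tau>t),\qquad C(t)=\mathbb E[\tau\wedge t],\qquad q(p)=\min\{t:S(t)\le p\},$$
$$v_d(t)=\min_a\mathbb E\big[(r^{(d)}-a)^2\,\mathbb I\{\tau>t\}\big].$$
Thus $v_d(t)$ is the variance of objective $d$ that remains unresolved after $t$ tokens. For a probability vector $w$ on $[D]$, let $v_w=\sum_dw_dv_d$. For $0<\epsilon\le1/4$, the *evaluation complexity* is
$$W(\epsilon)=\frac1{\epsilon^2}\max_w\Bigg(\sum_{t=1}^{q(2\epsilon)}\sqrt{v_w(t-1)+\epsilon}\,\Big(\sqrt{C(t)}-\sqrt{C(t-1)}\Big)\Bigg)^2 .$$

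The function $\epsilon W(\epsilon)$ is nonincreasing. With $q=q(2\epsilon)$, we also have
$$W(\epsilon)\ge C(q)/\epsilon\ge\max\{2q,1/\epsilon\}.\tag{1}$$

A strategy is *$(\epsilon,\delta)$-correct* if, under every law, the probability that it stops with $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_\infty>\epsilon$ is at most $\delta$. Its *median cost* on $\nu$ is the least $T$ such that it stops within $T$ tokens with probability at least $1/2$.

### 3.2 Pareto Configuration Identification

Let $K\ge2$. We use the gaps of Kone et al. (2024) and Xue et al. (2026). Set
$$m(i,j)=\min_d\big(\mu_j^{(d)}-\mu_i^{(d)}\big),\qquad M(i,j)=-m(i,j),\qquad\Delta_i^-=\max_{j\ne i}m(i,j).$$
Configuration $j$ dominates $i$ if $m(i,j)>0$. The Pareto set $\mathcal P^\star$ consists of the undominated configurations. The classification gap is
$$\gamma_i=\begin{cases}\Delta_i^-,&i\notin\mathcal P^\star,\\ \min_{j\ne i}\big[M(i,j)\wedge\big(M(j,i)^++(\Delta_j^-)^+\big)\big],&i\in\mathcal P^\star.\end{cases}$$
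When all gaps are positive, define
$$H=\sum_{i=1}^KW_i(\gamma_i/32).$$

A *profile* is a nonincreasing, finitely supported sequence $n(1)\ge n(2)\ge\dots\ge0$. It describes the plan that makes $n(t)-n(t+1)$ runs with limit $t$. Let $\mathrm{KL}_t(\nu,\nu')$ be the divergence between the observations from one such run under two laws. The cost and information of a profile are
$$\operatorname{cost}(n)=\sum_tn(t)S(t-1),\qquad\mathcal K_n(\nu,\nu')=\sum_t\big(n(t)-n(t+1)\big)\mathrm{KL}_t(\nu,\nu'),$$
with $0\cdot\infty=0$. The *characteristic cost* of an instance is
$$T^\star=\inf\Big\{\sum_i\operatorname{cost}_i(n_i):\ \sum_i\mathcal K_{n_i}(\nu_i,\nu_i')\ge1\text{ for all }\nu'\text{ with a different Pareto set}\Big\}.$$

## 4 Algorithms

We first evaluate one configuration, and then use that procedure to identify the Pareto set.

### 4.1 Instance-Optimal Configuration Evaluation

CapEval begins by finding a limit that only about a fraction $2\epsilon$ of runs exceed. Testing the limits $1,2,4,\dots$ independently would require a union bound over an unbounded number of tests. Instead, CapEval keeps a pool of *tickets*. A ticket of level $h$ stands for a run known to be longer than $h$, and is continued by drawing fresh runs until one is longer than $h$. This simulates resumption using generation limits alone.

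A pilot sample then estimates how quickly variance is resolved as tokens are spent. These estimates determine how many runs receive each limit. Many short runs give a rough estimate, and fewer long runs correct it.

**Algorithm 1: CapEval$(\epsilon,\eta,\delta)$**

Set $\beta=A_0\eta^{-2}\log(2D/\delta)$ and $N=\lceil\beta/\epsilon\rceil$, where $A_0$ is a large absolute constant. Every run below is fresh.

1. *Largest limit.* Create $N$ tickets of level $0$. For stages $t=1,2,4,\dots$, do the following.
   - While some ticket has level below $t$ and the stage has spent fewer than $42\epsilon Nt$ tokens, take the first ticket of lowest level $h$ and make a run with limit $t$. If $\tau\le h$, do nothing. If $h<\tau\le t$, discard the ticket. If $\tau>t$, raise its level to $t$.
   - If at most $(2+\eta/2)\epsilon N$ tickets remain, set $\hat q=t$ and go to line 2.

2. *Pilot.* From now on, treat a run longer than $\hat q$ as ending at $\hat q$ with all rewards equal to $1/2$. Denote the modified pair by $(\tilde\tau,\tilde{\boldsymbol r})$. Make $N$ runs with limit $\hat q$. For $t<\hat q$, compute the empirical quantities $\hat S(t)$ and $\hat v_d(t)$. Let $\hat{\boldsymbol a}(t)$ be the mean reward of the runs longer than $t$, or $\mathbf 0$ if there are none. Put $u_d(t)=\hat v_d(t)+\epsilon$ for $t<\hat q$, and $u_d(\hat q)=0$.

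3. *Plan.* Choose $n(1)\ge\dots\ge n(\hat q)>0$ by solving the convex program
$$\min\sum_{t=1}^{\hat q}n(t)\big(\hat S(t-1)+\epsilon\big)\quad\text{subject to}\quad\max_d\sum_{t=1}^{\hat q}\frac{u_d(t-1)-u_d(t)}{n(t)}\le\epsilon^2 .$$
For $j\ge0$, let $t_j$ be the largest $t$ with $n(t)\ge2^j/\epsilon$, or $0$ if there is none.

4. *Estimate.* For a run, let $\boldsymbol Y_t=\tilde{\boldsymbol r}$ if $\tilde\tau\le t$, and $\boldsymbol Y_t=\hat{\boldsymbol a}(t)$ otherwise. For each $j$ with $t_j\ge1$, average $\boldsymbol Y_{t_j}-\boldsymbol Y_{t_{j+1}}$ over $2^jN$ runs with limit $t_j$. Return $\hat{\boldsymbol a}(0)$ plus the sum of these averages.

**Theorem 1 (Cost of CapEval).** *Let $\epsilon\in(0,1/4]$, $\eta\in(0,1]$ and $\delta\in(0,1)$. Under every law, with probability at least $1-\delta$, CapEval stops within*
$$O\big(\eta^{-2}\,W(\epsilon)\log(2D/\delta)\big)$$
*tokens and satisfies $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_\infty\le(1+\eta)\epsilon$.*

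The converse holds on each individual law.

**Theorem 2 (Instance-wise lower bound).**

*(a) Let $\epsilon\in(0,1/4]$, $\eta\in(0,1)$ and $\delta\le2^{-8}$. On every law, every $((1-\eta)\epsilon,\delta)$-correct strategy has median cost*
$$\gtrsim\frac{W(\epsilon)\log(1/\delta)}{\log(2/\eta)}.$$

*(b) Let $D=1$, $\delta=2^{-8}$ and $0<\eta\le2^{-5}$. For every $((1+\eta)/4,\delta)$-correct strategy, there is a law on which its median cost is $\gtrsim\log(1/\eta)$ times that of some $(1/4,\delta)$-correct strategy.*

For fixed $\eta$ and $\delta\le\min\{2^{-8},1/D\}$, Theorem 1 and part (a) match up to a constant that does not depend on the law, $\epsilon$, $\delta$ or $D$. Part (b) shows that no algorithm has such a guarantee without slack in the accuracy.

Taking the worst rewards for a given length distribution yields a simple formula.

**Corollary 1 (Effective cost).** *Let $\bar c(\epsilon)=\big(\mathbb E\sqrt{\tau\wedge q(2\epsilon)}\big)^2$. Every law satisfies $W(\epsilon)\le16\,\bar c(\epsilon)/\epsilon^2$. If some objective has $\operatorname{Var}(r^{(d)}\mid\tau>t)\ge\sigma^2$ for all $t<q(2\epsilon)$, then $W(\epsilon)\ge\sigma^2\bar c(\epsilon)/(4\epsilon^2)$.*

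### 4.2 Pareto Set Identification with Random Costs

CapPSI eliminates configurations using estimates from CapEval. Since $H$ is unknown, it tries the guesses $2,4,8,\dots$ and gives a fraction $\pi_s$ of the budget to guess $2^s$. Here $\pi_1\ge\pi_2\ge\dots>0$ and $\sum_s\pi_s\le1$. The absolute constant $A_1$ is fixed in Lemma 6.

**Algorithm 2: CapPSI$(B,\pi)$**

*Subroutine* Eliminate$(\delta)$. Start with every configuration active. In round $j=1,2,\dots$, put $e_j=2^{-j}$ and do the following.

1. Estimate each active mean by CapEval$(e_j/2,\,1,\,\delta/(2Kj^2))$. Let $\hat m$ denote the resulting margins.
2. Reject each active $i$ with $\hat m(i,k)>2e_j$ for some active $k$. Let $\mathcal A'$ be the remaining set.
3. Accept each $i\in\mathcal A'$ with $\max\{\hat m(i,k),\hat m(k,i)\}<-2e_j$ for all $k\in\mathcal A'\setminus\{i\}$.
4. Deactivate the accepted and rejected configurations. If none remains active, return all accepted configurations.

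*Main loop.* For $s=1,2,\dots$, set
$$\delta_s=4KDs^2\exp\big(-\pi_sB/(A_12^s)\big).$$
If $\delta_s\ge1$, return an arbitrary set. Otherwise run Eliminate$(\delta_s)$ for at most $\pi_sB$ tokens, and return its answer if it finishes.

**Theorem 3 (Fixed-budget error probability).** *CapPSI never spends more than $B$ tokens. On every instance with positive gaps, with $s=\lceil\log_2H\rceil$,*
$$\Pr\big(\widehat{\mathcal P}_B\ne\mathcal P^\star\big)\le4KDs^3\exp\Big(-\frac{\pi_sB}{2A_1H}\Big).$$

The choice $\pi_s\propto1/(s\log^2(s+1))$ gives an error exponent of order $1/(H\log H(\log\log H)^2)$. By Corollary 1,
$$H\lesssim\sum_i\frac{(\mathbb E\sqrt{\tau_i})^2}{\gamma_i^2}.$$
The summability of $\pi$ is necessary, even with two configurations.

**Theorem 4 (Attainable overheads).** *Let $(\pi_s)$ be positive and nonincreasing. Suppose a family of strategies, one for each budget, satisfies*
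$$\liminf_{B\to\infty}-\frac1B\log\Pr\big(\widehat{\mathcal P}_B\ne\mathcal P^\star\big)\ge\frac{\pi_{\lceil\log_2H\rceil}}H$$
*on every instance with $K=2$, $D=1$ and a positive gap. Then $\sum_s\pi_s<\infty$.*

In particular, an exponent of order $1/(H\log H)$ cannot hold on all instances.

We finally turn to fixed confidence. Call a strategy *$\delta$-correct* if, on every instance, it stops with a wrong set with probability at most $\delta$. Let $g_i$ be the infimum of $|x|$ such that adding $x\mathbf 1$ to $\boldsymbol\mu_i$ changes the Pareto set. We have $g_i=\gamma_i$ for every dominated configuration, and for all configurations when $D=1$.

**Theorem 5 (Exact asymptotic cost).** *Consider instances with positive gaps.*

*(a) Every family of $\delta$-correct strategies satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E[\text{tokens spent}]}{\log(1/\delta)}\ge T^\star.$$
*There is one family of $\delta$-correct capped strategies for which this ratio converges to $T^\star$ on every such instance.*

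*(b) We always have $T^\star\lesssim H$. Suppose that within each configuration the coordinates of $\boldsymbol r$ differ by constants, and that all means $\mathbb E[r^{(d)}\mid\tau>t]$ lie in $[1/4,3/4]$. Then $T^\star\gtrsim\sum_{i:\,g_i\le1/20}W_i(5g_i)$.*

## 5 Examples

The table compares $W(\epsilon)$ with the expected cost of averaging $\epsilon^{-2}$ runs under the single limit $q(2\epsilon)$. Entries are orders of magnitude for small $\epsilon$, computed from the definition of $W$ and Corollary 1, with constants that may depend on $\alpha$. Unless stated otherwise, the reward is an independent fair coin.

| Law | One common limit | $W(\epsilon)$ |
|---|---|---|
| $\tau=\ell$ with probability $\ell^{-1/2}$, otherwise $\tau=1$ | $\sqrt\ell\,\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $S(t)\asymp t^{-\alpha}$, $1/2<\alpha<1$ | $\epsilon^{-1-1/\alpha}$ | $\epsilon^{-2}$ |
| $S(t)\asymp t^{-1/2}$ | $\epsilon^{-3}$ | $\epsilon^{-2}\log^2(1/\epsilon)$ |
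| $S(t)\asymp t^{-\alpha}$, $0<\alpha<1/2$ | $\epsilon^{-1-1/\alpha}$ | $\epsilon^{-1/\alpha}$ |
| $\tau$ uniform on $\{1,\ell\}$ | $\ell\epsilon^{-2}$ | $\ell\epsilon^{-2}$ |
| The same lengths, with long runs always wrong | $\ell\epsilon^{-2}$ | $\epsilon^{-2}+\ell\epsilon^{-1}$ |

In the first row the costs are bounded. If they are normalized to $[\lambda,1]$, interruption saves a factor of order $\lambda^{-1/2}$. In the second row the mean cost is infinite, yet the usual rate $\epsilon^{-2}$ is attainable. The last two rows have the same cost law and different complexities, so an instance-optimal algorithm must learn how length and reward are related.

## 6 Conclusion and Future Work

We characterized the cost of evaluating a configuration with interruptible runs on every joint law of length and rewards. Generation limits alone attain this cost, and knowledge of the law is not needed. This gives Pareto identification guarantees for arbitrary random costs, and can improve on mean-cost guarantees by an unbounded factor.

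Several questions remain. The optimal dependence on the slack $\eta$ is known only to lie between logarithmic and polynomial. Our closed-form lower bound for identification requires the conditions of Theorem 5(b), and the strategy attaining $T^\star$ is not computationally efficient. Finally, our model ignores the text of an unfinished generation, which may carry information about its reward.

## Appendix A. Proof of Theorem 1

In the appendices, $q=q(2\epsilon)$ and $W=W(\epsilon)$, and $\kappa>0$ denotes an absolute constant that may change between occurrences. We use the following standard facts.

- **Chernoff bounds.** A sum $X$ of independent $[0,1]$ variables satisfies $\Pr(X\ge2x)\le e^{-x/3}$ for $x\ge\mathbb EX$, and $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.
- **Ville's inequality.** A nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$.
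- **Minimax theorem (Sion, 1958).** Let $f$ be continuous and convex in $x$ on a compact convex set, and continuous and concave in $y$ on a convex set. Then $\min_x\sup_yf=\sup_y\min_xf$.

We first solve the planning problem. Fix a horizon $h$. Let each $u_d$ be positive and nonincreasing on $\{0,\dots,h-1\}$, with $u_d(h)=0$. Let $F$ be nondecreasing, with $F(0)=0<F(1)$. Summation by parts gives two expressions for
$$I_w=\sum_{t=1}^h\sqrt{u_w(t-1)}\big(\sqrt{F(t)}-\sqrt{F(t-1)}\big)=\sum_{t=1}^h\sqrt{F(t)}\big(\sqrt{u_w(t-1)}-\sqrt{u_w(t)}\big).$$
Hence $I(u,F)=\max_wI_w$ is nondecreasing in both $u$ and $F$. For positive nonincreasing $n$, put
$$Q(n)=\sum_{t=1}^hn(t)\big(F(t)-F(t-1)\big),\qquad V_d(n)=\sum_{t=1}^h\frac{u_d(t-1)-u_d(t)}{n(t)}.$$

**Lemma 1 (Cost and variance).** *(a) Every such $n$ satisfies $I(u,F)^2\le8\,Q(n)\max_dV_d(n)$. (b) Some such $n$ satisfies $Q(n)\le2I(u,F)$ and $\max_dV_d(n)\le2I(u,F)$.*

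**Proof.** (a) Let $[a_j,b_j]$ be the nonempty intervals on which $2^j\le n(t)<2^{j+1}$, for $j\in\mathbb Z$. Interval $j$ contributes at most $\sqrt{u_w(a_j-1)F(b_j)}$ to $I_w$. By Cauchy–Schwarz,
$$I_w^2\le\sum_j2^jF(b_j)\cdot\sum_j2^{-j}u_w(a_j-1).$$
Expand $F$ and $u_w$ into their increments. The increments at $t$ receive the coefficients
$$\sum_{j:\,b_j\ge t}2^j\le2n(t)\qquad\text{and}\qquad\sum_{j:\,a_j\le t}2^{-j}\le4/n(t),$$
respectively. This proves (a).

(b) For fixed $w$, the sequence $n(t)=\sqrt{u_w(t-1)/F(t)}$ is nonincreasing. The inequality $(x-y)/\sqrt x\le2(\sqrt x-\sqrt y)$ for $x\ge y\ge0$ gives $Q(n)\le2I_w$ and $\sum_dw_dV_d(n)\le2I_w$.

All these sequences lie in the compact convex set of nonincreasing $n$ with $Q(n)\le2I(u,F)$ and $n\ge\min_d\sqrt{u_d(h-1)/F(h)}$. Apply the minimax theorem to $\sum_dw_dV_d(n)$ on this set. $\square$

**Lemma 2 (Largest limit).** *Except with probability $O(e^{-\kappa\eta^2\beta})$, line 1 stops with $S(\hat q)\le(2+\eta)\epsilon$ and $\hat q\le2C(q)/\epsilon$.*

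**Proof.** Let $k=(2+\eta/2)\epsilon N$. Fix $x$ with $S(x)>0$. Give a ticket of level $h$ the value $X=S(x)/S(h\wedge x)\in[0,1]$, and give a discarded ticket the value $0$. When a ticket is served with limit $t>h$, the expected change in its value is
$$S(x)\left(\frac{S(t)}{S(t\wedge x)}-\frac{S(h)}{S(h\wedge x)}\right)\le0,$$
with equality if $t\le x$. Only one ticket changes at a time. Thus, for $\theta\in(0,1)$, the product $\prod(1+\theta X)$ over all tickets is a supermartingale. The product $\prod(1-\theta X)$ is a martingale as long as the limit is at most $x$.

*The procedure does not stop early.* Take $x=q((2+\eta)\epsilon)-1$ and $\theta=\eta/10$. The martingale starts below $e^{-\theta(2+\eta)\epsilon N}$, and it is at least $(1-\theta)^k$ when at most $k$ tickets remain. By Ville's inequality,
$$\Pr(\hat q\le x)\le\exp\big(-\theta(2+\eta)\epsilon N+(\theta+\theta^2)k\big)\le e^{-\eta^2\epsilon N/40}.$$

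*Few tickets have level at least $q$.* If $S(q)=0$, none does. Otherwise take $x=q$ and $\theta=\eta/10$. Such tickets have value $1$, so the probability that there are ever more than $k$ of them is at most
$$e^{2\theta\epsilon N}(1+\theta)^{-k}\le e^{-\eta^2\epsilon N/40}.$$

*The other tickets are cheap to serve.* Call a ticket *low* if its level is below $q$. Take $x=q-1$ and $\theta=2\epsilon/S(q-1)<1$. The supermartingale starts below $e^{2\epsilon N}$, and $1+y\ge2^y$ on $[0,1]$. Except with probability $e^{2\epsilon N}2^{-6\epsilon N}\le e^{-2\epsilon N}$, we therefore have at all times
$$\sum_{\text{low tickets}}\frac1{S(h)}\le3N.\tag{2}$$

Let $\bar t$ be the least power of two that is at least $C(q)/\epsilon$. By (1), $\bar t\ge q$. Suppose stage $\bar t$ is reached and (2) holds. The low tickets are served first. A ticket of level $h$ needs a geometric number $G$ of runs, with success probability $S(h)>2\epsilon$, and
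$$\mathbb E(1-\epsilon)^{-G}=\frac1{1-\epsilon/S(h)}\le e^{2\epsilon/S(h)}.$$
These numbers are conditionally independent. By (2), their sum exceeds $7N$ with probability at most $e^{-\epsilon N}$.

Since $C(\bar t)\le C(q)+2\epsilon\bar t\le3\epsilon\bar t$, the first $7N$ runs of this stage cost less than $42\epsilon N\bar t$, except with probability $e^{-7\epsilon N}$. The stage then ends with no low ticket, and hence with at most $k$ tickets. So $\hat q\le\bar t\le2C(q)/\epsilon$. $\square$

Condition on $\hat q$. Let $\tilde v_d$ be the function $v_d$ for the modified pair $(\tilde\tau,\tilde{\boldsymbol r})$.

**Lemma 3 (Pilot estimates).** *Except with probability $O(De^{-\kappa\beta})$, the following hold for all $t<\hat q$ and all $d$:*
$$\hat S(t)+\epsilon\asymp S(t)+\epsilon,\qquad u_d(t)\asymp\tilde v_d(t)+\epsilon,\qquad\mathbb E\big(\tilde r^{(d)}-Y_t^{(d)}\big)^2\lesssim u_d(t).$$
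*The expectation is over a fresh run, given the pilot.*

**Proof.** By the Chernoff bounds, the average $\hat y$ of $N$ independent $[0,1]$ variables with mean $y$ satisfies
$$\hat y+\epsilon\asymp y+\epsilon\quad\text{except with probability }2e^{-N(y+\epsilon)/16}.\tag{3}$$
Split $\{0,\dots,\hat q-1\}$ into the intervals on which $S(t)+\epsilon\in[2^j\epsilon,2^{j+1}\epsilon)$, for $j\ge0$. Apply (3) at both ends of each interval. Since $\hat S$ is monotone, the first claim follows, with failure probability $O(\sum_je^{-\kappa2^j\beta})=O(e^{-\kappa\beta})$.

Fix $d$ and drop it from the notation. Split the range in the same way according to $\tilde v(t)+\epsilon$. Let $[x,y]$ be interval $j$, and let $a\in[0,1]$ attain the minimum defining $\tilde v(x)$. Apply (3) to $(\tilde r-a)^2\mathbb I\{\tau>x\}$. Writing $\widehat{\mathbb E}$ for the pilot average, we obtain for every $t\in[x,y]$ that
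$$\hat v(t)+\hat S(t)(\hat a(t)-a)^2=\widehat{\mathbb E}\big[(\tilde r-a)^2\mathbb I\{\tau>t\}\big]\lesssim2^j\epsilon .$$
Hence $u(t)\lesssim2^j\epsilon$. Since $S(t)\lesssim\hat S(t)+\epsilon$, we also get
$$\mathbb E(\tilde r-Y_t)^2\le2\tilde v(x)+2S(t)(\hat a(t)-a)^2\lesssim2^j\epsilon .$$

As $u$ is nonincreasing, it remains to prove $u(y)\gtrsim2^j\epsilon$. This is immediate for $j=0$. For $j\ge1$, we have $S(y)\ge4\tilde v(y)\ge2^{j+1}\epsilon$. Except with probability $e^{-NS(y)/8}$, at least $NS(y)/2$ pilot runs are longer than $y$. They form at least $NS(y)/6$ disjoint pairs.

Given which runs these are, the squared reward differences within pairs are independent $[0,1]$ variables with mean $2\tilde v(y)/S(y)$. Their sum is at least $N\tilde v(y)/6$, except with probability $e^{-N\tilde v(y)/24}$. The sum is also at most $2N\hat v(y)$. Summing the failure probabilities over $j$ and $d$ completes the proof. $\square$

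**Proof of Theorem 1.** Work on the events of Lemmas 2 and 3. Then
$$\tilde v_d\le v_d+3\epsilon,\qquad C(\hat q)\le C(q)+2\epsilon\hat q\le5C(q),\qquad\hat q\le2W.$$

**Step 1: The plan is cheap.** Rescale the sequence in Lemma 1(b), and use Lemma 3 and the monotonicity of $I$. The value of the program in line 3 is then $O(I(v+\epsilon,F)^2/\epsilon^2)$, where $F(t)=C(t)+\epsilon t$ and the horizon is $\hat q$.

For $t\le q$ we have $F(t)\le\frac32C(t)$, so these terms contribute $O(\epsilon\sqrt W)$ to $I(v+\epsilon,F)$. For $t>q$ we have $v_d(t-1)+\epsilon\le2\epsilon$. By (1), these terms contribute at most
$$\sqrt{2\epsilon F(\hat q)}\le\sqrt{14\epsilon C(q)}\lesssim\epsilon\sqrt W.$$
The value is therefore $O(W)$, and Lemma 3 gives
$$\sum_{t\le\hat q}n(t)S(t-1)\lesssim W.\tag{4}$$

**Step 2: The estimate is accurate.** The last term in the constraint forces $n(\hat q)\ge1/\epsilon$, so $t_0=\hat q$. By telescoping, the output has conditional mean $\mathbb E\tilde{\boldsymbol r}$. In each coordinate this differs from $\boldsymbol\mu$ by at most $S(\hat q)/2\le(1+\eta/2)\epsilon$.

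Each run in line 4 contributes an independent term of absolute value at most $1/N\le\epsilon/\beta$. Lemma 3 and the identity $\boldsymbol Y_{\hat q}=\tilde{\boldsymbol r}$ give
$$\mathbb E\big(Y^{(d)}_{t_j}-Y^{(d)}_{t_{j+1}}\big)^2\lesssim u_d(t_{j+1}).$$
If $t_{j+1}<t$, then $\epsilon2^{-j}<2/n(t)$. The variance of coordinate $d$ is thus at most a constant times
$$\sum_j\frac{u_d(t_{j+1})}{2^jN}\le\frac1\beta\sum_t\big(u_d(t-1)-u_d(t)\big)\sum_{j:\,t_{j+1}<t}\epsilon2^{-j}\le\frac{4\epsilon^2}\beta .$$
By Bernstein's inequality, every coordinate is within $\eta\epsilon/2$ of its mean, except with probability $2De^{-\kappa\eta^2\beta}$.

**Step 3: The realized cost is small.** Line 1 spends at most $2(42\epsilon N+1)\hat q\lesssim\beta W$ tokens. The pilot has expected cost $NC(\hat q)\lesssim\beta W$. By (4), line 4 has conditional expected cost
$$\sum_j2^jNC(t_j)\le2\epsilon N\sum_tn(t)S(t-1)\lesssim\beta W.$$
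Each run in lines 2 and 4 costs at most $\hat q\le2W$. By the Chernoff bound, both lines cost $O(\beta W)$, except with probability $O(e^{-\beta})$.

The total failure probability is $O(De^{-\kappa\eta^2\beta})$, which is at most $\delta$ when $A_0$ is large enough. $\square$

## Appendix B. Proof of Theorem 2

**Lemma 4 (Reduction to profiles).** *Fix an instance $\nu$ and a strategy that generates a bounded number of tokens. There are profiles $n_i$ such that its expected spending on configuration $i$ is $\operatorname{cost}_i(n_i)$. Moreover, for every instance $\nu'$ and every event $G$ determined by the execution,*
$$\sum_i\mathcal K_{n_i}(\nu_i,\nu'_i)\ge\Pr\nolimits_\nu(G)\log\frac1{\Pr_{\nu'}(G)}-\log2.\tag{5}$$

**Proof.** For one configuration, let $N(t)$ count the runs whose $t$-th token is generated. Put $n(t)=\mathbb E_\nu N(t)/S(t-1)$, or $0$ if $S(t-1)=0$. Given the past, a run survives its $t$-th token with probability $S(t)/S(t-1)$. Hence $n$ is nonincreasing, and the expected spending is $\sum_t\mathbb E_\nu N(t)=\operatorname{cost}(n)$.

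Let $k_t$ be the divergence between the outcomes of token $t$ under the two laws, given $\tau\ge t$. By the chain rule, $\mathrm{KL}_t=\sum_{s\le t}S(s-1)k_s$. By the chain rule again, this configuration contributes $\sum_t\mathbb E_\nu N(t)\,k_t=\mathcal K_n$ to the divergence between the two executions. Data processing gives (5). $\square$

We use two kinds of alternative law. The first replaces the reward of each run with $\tau\ge q$, independently with probability $\theta$, by a fixed vector. Then $\mathrm{KL}_t=0$ for $t<q$, and $\nu'\ge(1-\theta)\nu$ on $\{\tau\ge q\}$. Therefore
$$\mathcal K_n(\nu,\nu')\le n(q)\,S(q-1)\log\frac1{1-\theta}.\tag{6}$$
The second reweights $\nu$ most strongly where the profile observes least.

**Lemma 5 (Reweighting).** *Let $n$ be a profile, $L>0$ and $\varsigma\in\{-1,1\}$. Suppose that $\mathcal K_n(\nu,\nu')\ge L$ for every $\nu'\ll\nu$ that shifts some coordinate of the mean by $2\varsigma\epsilon$. Then*
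$$W\le40\big(\operatorname{cost}(n)/L+C(q)/\epsilon\big).$$

**Proof.** Put $\tilde n(t)=n(t)/L+1/\epsilon$, $b_t=1/\tilde n(t)$ and $b_0=0$. The sequence $b_t$ is nondecreasing and eventually equals $\epsilon$.

Fix $d$. Let $R_t$ be the conditional mean of $r^{(d)}$ given the observation under limit $t$. This is a martingale, $R_t=r^{(d)}$ for $t\ge\tau$, and $\mathbb E(R_t-R_{t-1})^2=v_d(t-1)-v_d(t)$. Define
$$Z=\sum_{t\ge1}b_t(R_t-R_{t-1})=\sum_{t\ge0}(b_{t+1}-b_t)(r^{(d)}-R_t).$$
Then $\mathbb EZ=0$, $|Z|\le\epsilon$, and
$$V:=\mathbb E[Zr^{(d)}]=\sum_tb_t\big(v_d(t-1)-v_d(t)\big).$$

Suppose $V>4\epsilon^2$, and let $\lambda=2\varsigma\epsilon/V$. Since $|\lambda Z|\le1/2$, the formula $d\nu'=(1+\lambda Z)\,d\nu$ defines a law. It shifts coordinate $d$ by $2\varsigma\epsilon$. Under limit $t$, the likelihood ratio is $1+\lambda\sum_{s\le t}b_s(R_s-R_{s-1})$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we obtain
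$$\mathcal K_n(\nu,\nu')\le\lambda^2\sum_tn(t)b_t^2\big(v_d(t-1)-v_d(t)\big)\le\lambda^2LV<L.$$
This is a contradiction, so $V\le4\epsilon^2$.

Now apply Lemma 1(a) to $\tilde n$, with horizon $q$, $F=C$ and $u_d=v_d+\epsilon$ below $q$. We have $Q(\tilde n)\le\operatorname{cost}(n)/L+C(q)/\epsilon$. Since $b_t$ is nondecreasing and $v_d(t)\to0$, we also have $V_d(\tilde n)\le V+b_q\epsilon\le5\epsilon^2$ for every $d$. The claim follows. $\square$

**Proof of Theorem 2(a).** Let $T$ be the median cost, which we may assume finite. Cut the strategy off after $T$ tokens, and let $n$ be its profile, so that $\operatorname{cost}(n)\le T$. Put $L=\frac18\log(1/\delta)$. By (5), $\mathcal K_n(\nu,\nu')\ge L$ whenever some event has probability at least $1/4$ under $\nu$ and at most $\delta$ under $\nu'$.

**Step 1: Long runs are needed.** Let $\theta=(2-\eta)\epsilon/S(q-1)\le1-\eta/2$. Form the alternatives in (6) with replacement vectors $\mathbf 0$ and $\mathbf 1$. Their means differ by $(2-\eta)\epsilon>2(1-\eta)\epsilon$, so every output is wrong for at least one of them. For one of the two, the event of stopping with an output that is wrong for it has $\nu$-probability at least $1/4$. By (6) and the convexity of $-\log(1-\theta)$,
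$$L\le2\epsilon\,n(q)\log(2/\eta).$$
Since $T\ge n(q)C(q)$, this gives $C(q)/\epsilon\le2T\log(2/\eta)/L$.

**Step 2: The variance must be resolved.** Under $\nu$, the strategy stops with an accurate output with probability at least $1/2-\delta\ge1/4$. Such an output is wrong for any law with a coordinate shifted by $2\epsilon$. Lemma 5 and Step 1 give $W\lesssim T\log(2/\eta)/L$. $\square$

**Proof of Theorem 2(b).** Let $J=\lfloor\log_2(1/\eta)\rfloor$ and $\ell=J4^J$. In the base law all rewards are $0$. The length is $1$ with probability $1/2-2^{-J}$, and $\ell$ otherwise. For $2\le j\le J-2$, obtain $\nu^j$ by moving mass $2^{-j}$ from length $\ell$ to length $t_j=4^J2^{-j}$.

**Step 1: Each $\nu^j$ has a cheap correct strategy.** Make $A4^j$ runs with limit $1$ and $A2^j$ runs with limit $t_j$, where $A$ is a large absolute constant. Output $1/4$ if both of the following hold:

- In the first batch, $\{\tau=1,r=0\}$ has frequency at least $\frac12-\frac382^{-j}$.
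- In the second batch, $\{\tau=t_j,r=0\}$ has frequency at least $\frac342^{-j}$.

Otherwise use any $(1/4,\delta/2)$-correct strategy.

If the output $1/4$ is wrong for a law, then $\Pr(r=0)<1/2$. In that case the first event has probability below $\frac12-\frac122^{-j}$, or the second has probability below $\frac122^{-j}$. By Bernstein's inequality, the check then passes with probability at most $\delta/2$. Under $\nu^j$ it passes with probability at least $1/2$. So the strategy is $(1/4,\delta)$-correct and has median cost at most $2A4^J$ on $\nu^j$.

**Step 2: No strategy is cheap on all of them.** Suppose a $((1+\eta)/4,\delta)$-correct strategy has median cost at most $T<\ell$ on every $\nu^j$. Cut it off after $T$ tokens. It cannot distinguish the base law from the law in which long runs have reward $1$. Their means differ by $1/2+2^{-J}>(1+\eta)/2$. Hence it stops under the base law with probability at most $2\delta$.

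Couple $\nu^j$ to the base law by shortening each long run independently, with probability at most $2^{1-j}$. The executions agree unless token $t_j$ of a shortened run is generated. With expectations under the base law, this gives $2^{1-j}\,\mathbb EN(t_j)\ge1/2-2\delta\ge1/4$. Counting the tokens at positions in the disjoint ranges $(t_j/2,t_j]$, we get
$$T\ge\sum_j\frac{t_j}2\,\mathbb EN(t_j)\ge\frac{(J-3)4^J}{16}.$$
This bound also holds if $T\ge\ell$. Comparison with Step 1 proves the claim. $\square$

## Appendix C. Proof of Corollary 1

Apply Lemma 1 with horizon $q$, one objective, $F=C$, and $u=S$ below $q$. Put $\tau'=\tau\wedge q$. Then
$$Q(n)=\mathbb E\sum_{t\le\tau'}n(t),\qquad V(n)=\mathbb E\frac1{n(\tau')}.$$

The choice $n(t)=t^{-1/2}$ gives $Q(n)V(n)\le2\bar c(\epsilon)$, so $I(S,C)^2\le16\bar c(\epsilon)$. Since $v_d+\epsilon\le S/4+S/2\le S$ below $q$, the upper bound follows.

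Every nonincreasing $n$ has $Q(n)\ge\mathbb E[\tau'n(\tau')]$. By Cauchy–Schwarz, $Q(n)V(n)\ge\bar c(\epsilon)$. Lemma 1(b) then gives $4I(S,C)^2\ge\bar c(\epsilon)$. The lower bound follows from $v_d\ge\sigma^2S$. $\square$

## Appendix D. Proof of Theorem 3

**Lemma 6 (Elimination).** *Eliminate$(\delta)$ is $\delta$-correct. If all gaps are positive, then with probability at least $1-\delta$ it returns $\mathcal P^\star$ within*
$$A_1H\log\big(4KD\lceil\log_2H\rceil^2/\delta\big)$$
*tokens, where $A_1$ is an absolute constant.*

**Proof.** With probability at least $1-\delta$, the conclusion of Theorem 1 holds for every call. On this event, $|\hat m-m|\le2e_j$ in round $j$.

*Correctness.* We maintain the invariant that all Pareto-optimal dominators of an active configuration are active. Every rejected configuration is truly dominated. An accepted configuration has no dominator in $\mathcal A'$. Since every dominated configuration has a Pareto-optimal dominator, the invariant shows that it is Pareto optimal. It also dominates no member of $\mathcal A'$, so its removal preserves the invariant.

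*Progress.* For dominated $i$, the maximum defining $\Delta_i^-$ is attained at a Pareto-optimal configuration, because passing from a dominator to one of its own dominators increases the margin. So $i$ is rejected once $4e_j<\gamma_i$. It follows that $(\Delta_k^-)^+\le4e_j$ for every $k\in\mathcal A'$.

If $i$ is Pareto optimal and $8e_j<\gamma_i$, then $M(i,k)>8e_j$ and $M(k,i)>4e_j$ for all other $k\in\mathcal A'$. So $i$ is accepted.

*Cost.* Every call on configuration $i$ therefore has accuracy parameter $e_j/2\ge\gamma_i/32$. Since $\epsilon W_i(\epsilon)$ is nonincreasing, the values $W_i(e_j/2)$ over these calls sum to at most $2W_i(\gamma_i/32)$. By (1), $2^j\le32/\gamma_i\le H$ in each such call. Summing the bounds of Theorem 1 proves the lemma. $\square$

**Proof of Theorem 3.** The total spending is at most $\sum_s\pi_sB\le B$. Let $s=\lceil\log_2H\rceil$, so that $H\le2^s\le2H$. If $\delta_s\ge1$, the claimed bound is trivial.

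Otherwise $\delta_1\le\dots\le\delta_s<1$. Except with probability $s\delta_s$, the second conclusion of Lemma 6 holds for all of the first $s$ calls, viewed without their cutoffs. None of them then returns a wrong set. Call $s$, if reached, finishes within
$$A_1H\cdot\frac{\pi_sB}{A_12^s}\le\pi_sB$$
tokens. The error probability is therefore at most $s\delta_s$, which gives the stated bound. $\square$

## Appendix E. Proof of Theorem 4

**Step 1: The instances.** Configuration 1 always has length $1$ and reward $1/2$. Configuration 2 has length $8^l$ with probability $2^{-l}$, for $l\ge1$. Given the length, its reward is Bernoulli.

Fix $J$. In the base instance the Bernoulli parameter is $1/4$ at length $8^{J+1}$, and $1/2$ at all other lengths. Thus configuration 1 is the unique best. For $j\le J$, instance $j$ changes the parameter at length $8^j$ to $3/4$. Configuration 2 is then best, with gap at least $2^{-j-3}$.

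In instance $j$, the quantile entering $W_2(\gamma_2/32)$ is at most $8^{j+7}$, and $\mathbb E\sqrt{\tau\wedge8^{j+7}}\lesssim2^{j/2}$. Corollary 1 gives $H\le2^{3j+a}$ for an absolute positive integer $a$. The assumed error exponent on instance $j$ is therefore at least $\pi_{3j+a}2^{-3j-a}$.

**Step 2: The instances compete for the budget.** Let $N_j$ count the completed runs of length $8^j$, so that $\sum_j8^jN_j\le B$. Take expectations under the base instance. By the chain rule, the divergence from the base execution to the execution on instance $j$ is $\mathbb EN_j\cdot\mathrm{kl}(1/2,3/4)\le\mathbb EN_j$.

Under the base instance, the output is $\{1\}$ with probability tending to one. This output is wrong on instance $j$. Data processing, as in (5), yields
$$\liminf_{B\to\infty}\frac{\mathbb EN_j}B\ge\pi_{3j+a}2^{-3j-a}.$$
Multiplying by $8^j$ and summing gives $\sum_{j\le J}\pi_{3j+a}\le2^a$. Since $J$ is arbitrary and $\pi$ is nonincreasing, $\sum_s\pi_s<\infty$. $\square$

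## Appendix F. Proof of Theorem 5

**Step 1: The asymptotic lower bound.** Consider a $\delta$-correct strategy with finite expected cost. Cut it off late enough that it returns $\mathcal P^\star$ with probability at least $1-2\delta$. By Lemma 4, its profiles have information at least
$$L_\delta=(1-2\delta)\log(1/\delta)-\log2$$
against every instance with a different Pareto set. For small $\delta$, dividing the profiles by $L_\delta$ shows that its expected cost is at least $T^\star L_\delta$.

**Step 2: The bounds in (b).** Apply Step 1 to Eliminate$(\delta)$, cut off at the bound of Lemma 6. Letting $\delta\to0$ gives $T^\star\le A_1H$.

For the lower bound, take profiles that are feasible in the definition of $T^\star$. Fix $i$ with $\epsilon=5g_i\le1/4$. Some shift $\varsigma x\mathbf 1$ of $\boldsymbol\mu_i$, with $0<x\le\epsilon/4$ and $\varsigma=\pm1$, changes the Pareto set. The membership of each configuration in the Pareto set is monotone in $\boldsymbol\mu_i$. Hence any shift of at least $\epsilon/4$ in direction $\varsigma$ in every coordinate also changes it.

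Use (6) with $\theta=\epsilon/S(q-1)\le1/2$. Take the replacement vector $\mathbf 1$ if $\varsigma=1$, and $\mathbf 0$ otherwise. By the assumption on conditional means, this produces such a shift. So $1\le2\epsilon n_i(q)$, and $C_i(q)/\epsilon\le2\operatorname{cost}_i(n_i)$.

Since the coordinates of $\boldsymbol r$ differ by constants, every $\nu_i'\ll\nu_i$ shifts all coordinates equally. Lemma 5 therefore applies with $L=1$, and gives $W_i(5g_i)\le120\operatorname{cost}_i(n_i)$. Sum over $i$.

**Step 3: A countable family of tests.** A *test* for an answer $\mathcal P$ consists of a finite nonempty batch of capped runs and finitely many bounded functions $f_k$ of its observations. We require that every instance whose Pareto set is not $\mathcal P$ satisfy $\mathbb Ee^{f_k}\le1$ for some $k$. The *rate* of the test under $\nu$ is $\min_k\mathbb E_\nu f_k$ divided by the expected cost of the batch.

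Fix $\xi>0$. Scale nearly optimal profiles and round the numbers of runs up. For large $x$, this gives a batch with expected cost at most $(T^\star+\xi/2)x$ and information at least $x$ against every instance with a different Pareto set. Let $\ell$ exceed all limits in the batch. Replacing $\tau$ by $\tau\wedge\ell$ changes neither observations nor means, so we may restrict attention to laws on the compact space $[\ell]\times[0,1]^D$.

The Pareto set is determined by which of the inequalities $\mu_i^{(d)}<\mu_j^{(d)}$ hold. The alternative instances thus split into finitely many nonempty convex sets $\mathcal M_k$. Relaxing strict inequalities gives weakly compact convex sets $\overline{\mathcal M}_k$. The information remains at least $x$ on $\overline{\mathcal M}_k$. Indeed, mixing a point of $\overline{\mathcal M}_k$ with weight $\theta$ on a point of $\mathcal M_k$ gives a point of $\mathcal M_k$, and raises the divergence of each run by at most $-\log(1-\theta)$.

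Index the runs of the batch by $b$. For laws on a compact metric space,
$$\mathrm{KL}(P,P')=\sup_\phi\big\{\mathbb E_P\phi+1-\mathbb E_{P'}e^\phi\big\},$$
where $\phi$ ranges over continuous functions. By the minimax theorem, for each $k$ there are continuous functions $\phi_b$ such that
$$\sum_b\mathbb E_\nu\phi_b-h\ge x-1,\qquad h=\max_{\nu'\in\overline{\mathcal M}_k}\sum_b\big(\mathbb E_{\nu'}e^{\phi_b}-1\big).$$
The $\phi_b$ may be taken from fixed countable uniformly dense sets.

Put $f_k=\sum_b\phi_b-h$. Independence and $y\le e^{y-1}$ give $\mathbb E_{\nu'}e^{f_k}\le1$ on $\mathcal M_k$. For large $x$, the resulting test has rate greater than $1/(T^\star+\xi)$. All tests of this form, over all answers, batches and choices of $\phi_b$, make up one countable family that does not depend on $\nu$.

**Step 4: Selecting and running a test.** Enumerate this family. Say that a test has *size at most $z$* if its index, its number of functions, its largest possible batch cost and all $\|f_k\|_\infty$ are at most $z$. Let $z_0=\lceil(1+\log(1/\delta))^{1/10}\rceil$. For $z=z_0,z_0+1,\dots$, make the following attempt, skipping it if no test has size at most $z$.

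1. Run $z^7$ batches of each test of size at most $z$. Select a test with the largest empirical rate.
2. Run at most $z^{11}$ fresh batches of that test. Stop with its answer as soon as the running sums of all its functions are at least $z^{10}$.

By Ville's inequality, the probability of a wrong answer on any instance is at most $\sum_{z\ge z_0}e^{-z^{10}}\le\delta$.

Fix $\nu$ and $\xi$, and let $z$ be large. Selection costs at most $z^9$. By Hoeffding's inequality, all empirical means of functions and batch costs are within $z^{-2}$ of their expectations, except with probability $O(z^2e^{-z/2})$. All empirical rates are then accurate to $2/z$. So the selected test has mean batch cost $c\ge1$ and satisfies
$$G:=\min_k\mathbb E_\nu f_k\ge\frac c{T^\star+\xi}.$$

The number $\lceil(1+\xi)z^{10}/G\rceil$ lies between $z^9$ and $z^{11}$. Apply the same Hoeffding bound to that many fresh batches. Except with probability $O(z^2e^{-z/2})$, the attempt stops at total cost at most
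$$(1+\xi+o(1))(T^\star+\xi)z^{10}.$$

An attempt never costs more than $2z^{12}$. The exceptional event in the first attempt and all later attempts therefore contribute $o(1)$ to the expected cost as $\delta\to0$. Since $z_0^{10}\sim\log(1/\delta)$ and $\xi$ is arbitrary, this matches Step 1 and proves (a). $\square$
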